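\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\def\ones{\mathbf{1}}
\def\bu{\mathbf{u}}
\def\cA{\mathcal{A}}
\def\cP{\mathcal{P}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cU{\mathcal{U}}
\def\cY{\mathcal{Y}}
\def\cC{\mathcal{C}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:\ }}{\hfill$\Box$\par\medskip}

\title{A Note on the Hardness of Exchanging Neurons at Width $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer network with $N+1$ hidden neurons, trained on $N$ samples, is known to have connected sublevel sets. It is shown that with $N$ neurons, deciding whether two neurons can be exchanged along a path of global minima is PSPACE-complete. This holds for ReLU and Leaky-ReLU, with inputs in the plane and all labels equal to $1$. For other scalar labels, an exchange can require $2^{\Omega(N)}$ line segments, even if the loss may rise to $99\%$ of that of the zero network.
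\end{abstract}

\section{Introduction}
Connectivity of the minima of two-layer networks has been established under assumptions on the width \cite{Nguyen19,Nguyen21,Venturi}, also in the presence of weight decay \cite{Kim}, and for solutions with redundant neurons \cite{Kuditipudi,Simsek}. Examples of disconnected minima appear in \cite{Freeman,Kuditipudi,Nguyen21}. This note concerns the limits of the result of \cite{Nguyen21}.

For two-layer networks and $N$ distinct samples, \cite{Nguyen21} proves two things:
\begin{enumerate}
\item At width $N+1$, all sublevel sets are connected. The proof gives paths with $O(N)$ line segments, and for two layers it also covers ReLU.
\item At width $N$, if the $N$ label vectors are linearly independent, then no path of global minima exchanges two neurons.
\end{enumerate}
The second statement needs at least $N$ outputs, and \cite{Nguyen21} leaves room for a better width under further assumptions on the data or the network. There is reason to hope for this, since at width $N$ every label vector can be fitted by linear algebra and there are no bad valleys \cite{Venturi}. One might expect the obstruction to disappear for a single output and simple labels, or at least to be easy to recognize.

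\paragraph{Main Contribution.}
Both expectations fail. For ReLU and Leaky-ReLU networks with two inputs, one output and exactly $N$ hidden neurons, we prove the following.
\begin{enumerate}
\item It is PSPACE-complete to decide whether two neurons of a given global minimum can be exchanged along a path of global minima. This holds when all labels equal $1$, so that one neuron already fits the data.
\item For general scalar labels, it is PSPACE-hard to tell whether the exchange is possible at zero loss or costs almost the loss of the zero network. The latter cost always suffices.
\item The exchange may be possible at zero loss while every polygonal path with nontrivially small loss has $2^{\Omega(N)}$ segments.
\end{enumerate}
Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, no efficiently checkable criterion describes which minima are connected one neuron below the threshold. These are worst-case results: our inputs have polynomially many bits, and our minima have large outgoing weights.

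Hardness of connectivity and exponentially long paths are familiar for discrete solution spaces \cite{Gopalan,Ito}, and we reduce from \cite{Ito}. Training with inputs in the plane is NP-hard \cite{Froese}, but that hardness requires fewer neurons than samples. Our difficulty is that every sample added to constrain the network brings one more neuron, which must be confined too. The confining function below acts like a dual certificate for regularized networks \cite{Kim}, its thin ridges resemble the gadgets of \cite{Froese}, and the signed polygons in Lemma \ref{lem:anchors} are the switching components of discrete tomography \cite{Gardner}.

\paragraph{Preliminaries.}
Fix a rational $\gamma\in[0,1)$ and let $\sigma(\tau)=\max(\tau,\gamma\tau)$. The data are $X\in\RR^{N\times2}$, with distinct rows $x_i$, and $Y\in\RR^N$. For $\theta=(W_1,b_1,W_2)\in\RR^{2\times N}\times\RR^N\times\RR^N$, let
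\[
F_1=\sigma(XW_1+\ones b_1^T),\qquad \Phi(\theta)=\|F_1W_2-Y\|^2,\qquad L_\alpha=\{\theta\mid\Phi(\theta)\le\alpha\}.
\]
We call $F_1W_2$ the output. The set of global minima is $L_0$. Connected means path-connected, and $e_i$ denotes a unit vector. For $Y=\ones$, the \emph{trivial minimum} is $(0,\ones,e_1)$.

\section{Some Auxiliary Results}
\begin{theorem}\label{thm:ito}\cite{Ito}
Given a graph, an integer $k\ge0$ and two independent sets of size at least $k$, it is PSPACE-complete to decide whether one can be turned into the other by adding or deleting one vertex at a time, through independent sets of size at least $k$.
\end{theorem}

\begin{theorem}\label{thm:canny}\cite{Canny}
Whether two rational points are connected in a semialgebraic set, given by a quantifier-free formula with rational coefficients, can be decided in polynomial space.
\end{theorem}

A \emph{switching system} on $n\ge2$ bits consists of a matrix $A\in\ZZ^{n\times n}$ with zero diagonal, thresholds $t\in(\ZZ+\frac12)^n$, and an initial state in $\{0,1\}^n$ whose last bit is $0$. Bit $j$ is \emph{free} in state $\eta$ if $(A\eta)_j>t_j$. A move flips one free bit. The system is \emph{solvable} if some sequence of moves flips bit $n$. Put $\Delta=\lceil\max_j(|t_j|+\sum_i|A_{ji}|)\rceil$.

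\begin{lemma}\label{lem:switch}
Solvability is PSPACE-hard for systems with $\Delta=O(n^2)$. For every even $n$, there is a solvable system with $\Delta\le6$ which needs at least $2^{n/2-1}$ moves.
\end{lemma}
\begin{proof}
Take an instance of Theorem \ref{thm:ito} with vertex set $[n-1]$ and target $I$. Declare bit $j<n$ free if $\sum_{i\ne j,n}\eta_i-n\sum_{i\sim j}\eta_i>k-\frac12$. These are exactly the allowed additions and deletions. Declare bit $n$ free if $\sum_{i\in I}\eta_i-\sum_{i\in[n-1]\setminus I}\eta_i>|I|-\frac12$, that is, if the current set is $I$.

For the second claim we encode the Chinese rings puzzle. Take $n=2k$ bits $g_1,\ldots,g_k,r_1,\ldots,r_k$, initially zero, and constants $r_0=g_0=g_{-1}=1$, $g_{k+1}=0$. Let $r_j$ be free if $r_{j-1}=g_{j-2}=1$ and $g_j=0$. Let $g_j$ be free if $g_{j-1}=1$ and $r_j=g_{j+1}=0$. These conjunctions are threshold conditions with $\Delta\le6$. Every move preserves the implications $g_j=1\Rightarrow(g_{j-1}=1,\ r_j=0)$ for $j\in[k]$. Hence $r_j$ can flip only if $r_{j-1}=1$ and $r_1=\ldots=r_{j-2}=0$. Conversely, such a flip can be made by setting $g_1,\ldots,g_{j-2}$ and resetting them afterwards. These flips are the steps of the reflected Gray code, which first reaches $r_k=1$ after $2^{k-1}$ steps.
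\end{proof}

The next observation is known, see \cite{Kuditipudi,Nguyen21,Simsek}.
\begin{lemma}\label{lem:idle}
Suppose that $\theta$ is connected in $L_0$ to a point at which some neuron has outgoing weight zero. Then $\theta$ is connected in $L_0$ to all its permuted copies, and to the trivial minimum if $Y=\ones$.
\end{lemma}
\begin{proof}
Move the idle neuron onto another neuron, transfer the outgoing weight, and move the newly idle neuron to the vacated place. Such transpositions generate all permutations, and we return along the permuted path. If $Y=\ones$, turn the idle neuron into the constant $1$ and move $W_2$ linearly to its unit vector. Then turn all other neurons into the constant $1$ and move $W_2$ to $e_1$.
\end{proof}

On the plane we use the linear forms
\[
\pi_1(u)=u_1,\qquad \pi_2(u)=u_2,\qquad z=\pi_3=\pi_1+\pi_2,\qquad \xi=\pi_4=\pi_1-\pi_2,
\]
and the sets $J=\{z=16,\ |\xi-3|<\frac12\}$ and $Z=\{\xi\in[0,1],\ z\in[12,13]\cup\{18\}\}$. A nonconstant affine function $\ell$ is also called a line, meaning its zero set.

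Let $\lambda$ be a signed measure with finite support $\cA\subset\RR^2$, and write $\lambda(f)=\sum_{a\in\cA}\lambda_af(a)$. The points of $\cA$ are \emph{anchors}. A line $\ell$ is \emph{adjustable} if $\lambda(|\ell|)=0$ and there is an affine $\ell^*$, vanishing at the anchors on $\ell$, with $\lambda(\sgn(\ell)\ell^*)=1$. Here $\sgn0=0$. In that case
\begin{equation}\label{eq:adjust}
\lambda(|\ell+\tau\ell^*|)=\tau\quad\text{for small }|\tau|.
\end{equation}
If an adjustable $\ell$ contains exactly one anchor $a$, put $\ell^\pm=\pm1-(\lambda_a\pm\lambda(\sgn\ell))\ell^*$. Then
\begin{equation}\label{eq:pm}
\ell^\pm(a)=\pm1,\qquad \lambda(\sgn(\ell)\ell^\pm)=-\lambda_a,\qquad \ell^++\ell^-=-2\lambda_a\ell^*.
\end{equation}
So $\ell,\ell^+,\ell^-$ are linearly independent, and $\ell+\tau\ell^\pm$ is adjustable for small $\tau>0$.

\begin{lemma}\label{lem:anchors}
There is a measure $\lambda$ with rational anchors and weights such that:
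\begin{enumerate}
\item $\lambda$ annihilates the affine functions. The anchors are not collinear and satisfy $|\pi_k|>20$ for $k\in[4]$. Their $z$-values include $\pm100$ and $\pm300$.
\item The lines $\pi_k-\tau$ with $k\in[4]$ and $|\tau|\le20$ are adjustable.
\item Every anchor lies on two rational adjustable lines, called its \emph{pins}, which contain no other anchor, cross $J$ transversally and miss $Z$.
\item There is a finite set $\cE$ of rational lines such that the measures on $\cA$ annihilating all $|\ell|$, $\ell\in\cE$, are exactly the multiples of $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda^0$ put weight $\sgn(\pi_1\pi_2\pi_3\pi_4)$ on the vertices $(\pm100,\pm200)$, $(\pm200,\pm100)$ of an octagon. It annihilates every function of a single $\pi_k$. It is invariant under a quarter turn, and $\lambda^0(\sgn(\pi_1)\pi_2)=-400$, $\lambda^0(\sgn(\pi_3)\pi_4)=-800$.

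Draw the eight rays from the midpoint of $J$ through the vertices. They have $|d\xi/dz|\in(0,\frac25)\cup(2,4)$, while directions from the midpoint to $Z$ have $|d\xi/dz|\in[\frac12,\frac32]$. So their lines miss $Z$, and no $\pi_k$ is constant on them. Center a unit disc on each ray, all at the same large distance. Then $|\pi_k|>400$ on these discs, and each is separated by a line from the other discs and the octagon. Call a rational measure \emph{admissible} if it is a nonzero multiple of $\lambda^0$ plus, in each disc, a finitely supported measure annihilating the affine functions. Admissible measures satisfy 1 and 2.

To obtain 3, choose seven points on each ray inside its disc. Together with the vertex on that ray they form a group. Perturb the $56$ chosen points to rational \emph{centers}, so that no three of the $64$ points are collinear and every line joining two points of a group still crosses $J$ and misses $Z$. A center $c$ sees the other centers of its group in six directions modulo $\pi$. Choose small rational vectors $d_1+d_2+d_3=0$ whose directions strictly separate these six into three pairs and avoid the direction to the vertex of the group. Put weight $\pm1$ at $c\pm d_i$. This measure annihilates the affine functions. Its support is a hexagon whose edges and main diagonals are parallel to the $d_i$. Let $H$ be the sum of the $56$ measures.

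The lines touching a hexagon only at a given vertex $a$ have directions in one of the three arcs between the $d_i$, and they fill that arc. So, when the hexagons are small, there are two centers $c$ in the group of $a$ for which the line $\ell=ac$ meets the hexagon of $a$ only in $a$. This line contains no other anchor and cuts only the hexagon of $c$. For a vertex $a$ of the octagon, take any two centers in its group. If $m$ is rational and affine with $m(a)=0$ and $m(c)=1$, then for small $|\tau|$,
\[
H(|\ell+\tau m|)=2\tau\sum_{i=1}^3\sgn\ell(c+d_i),
\]
where the $d_i$ belong to $c$. The sum is odd, hence nonzero. So, for $\lambda=H+\varepsilon\lambda^0$ with small rational $\varepsilon>0$, the locally affine function $\tau\mapsto\lambda(|\ell+\tau m|)$ has nonzero slope and a rational zero near $0$. This gives the pins.

Now let $\lambda$ have the smallest support among admissible measures satisfying 3. If 4 fails, some rational $\lambda'\notin\RR\lambda$ on $\cA$ annihilates $|\ell|$ for all rational $\ell$ with $\lambda(|\ell|)=0$. Lines with all anchors on one side show that $\lambda'$ annihilates the affine functions. The separating lines show the same for its part in each disc. The function $\tau\mapsto\lambda'(|\pi_k-\tau|)$ vanishes on $[-400,400]$ and so has no kinks there. Hence $\lambda'$ has opposite weights at consecutive vertices of the octagon. After subtracting a multiple of $\lambda$, it vanishes on the octagon.

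Some $\lambda''=\lambda+c\lambda'$ is therefore admissible and has smaller support. Let $\ell$ be a pin of a remaining anchor $a$. Since $\lambda''$ annihilates $|\ell+\tau\ell^\pm|$ for small rational $\tau\ge0$, we have $\lambda''(|\ell|)=0$ and $\lambda''(\sgn(\ell)\ell^\pm)=-\lambda''_a$. By \eqref{eq:pm}, $\lambda''(\sgn(\ell)\ell^*)=\lambda''_a/\lambda_a\ne0$. Thus $\lambda''$ satisfies 3, a contradiction.
\end{proof}

\section{Construction of the Training Data}
Up to scaling, a neuron with positive bias is a point $u$ of the plane, and a sample is a function $\sigma(\ell(u))$ with $\ell$ affine. The matrix $F_1$ is singular exactly when a nontrivial combination of these $N$ functions vanishes at all $N$ neurons. We build a combination $h_0$ with a sharp local extremum of value zero at $N-n$ of the neurons. After a perturbation, these neurons can hardly move without making $F_1$ singular. The other $n$ neurons store the state of a switching system.

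\paragraph{The fixed part.}
Nothing in this paragraph depends on the system. Fix $\lambda$, the pins and $\cE$ from Lemma \ref{lem:anchors}. Fix a rational point $u_*$ with $z=11$ and $\pi_1>30$ which lies on no pin and on no line of $\cE$.

For $k\in[3]$ and $\tau\in[-10,10]$, the line $\pi_k=\tau$ contains a point on no pin where $\xi\notin[0,1]$, $|z|<11$, and $|\pi_j|<10$ for both $j\in[3]\setminus\{k\}$. A small closed disc around this point has the same properties. By compactness, fix a finite family $\cD_k$ of such \emph{test discs} whose interiors have $\pi_k$-images covering $[-10,10]$.

For a small rational $\tau>0$, associate with every pin $\ell$ the five \emph{pin lines} $\ell$, $\ell+\tau\ell^\pm$, $\ell+2\tau\ell^\pm$, and the function
\[
T_\ell=\sum_\pm\big(|\ell|-2|\ell+\tau\ell^\pm|+|\ell+2\tau\ell^\pm|\big).
\]
Near the anchor of $\ell$ we have $T_\ell=2|\ell|$. Where the five functions have the same sign, $T_\ell=0$. Choose $\tau$ so that they have the same nonzero sign at the other anchors, at $u_*$, and at every point of $Z$ and of the test discs. We may also assume that all pin lines are distinct, adjustable and cross $J$. Put
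\[
g=-\rho\sum_{a\in\cA}\sgn(\lambda_a)\sum_{\ell\text{ a pin of }a}T_\ell,\qquad\rho>0.
\]

Choose a rational $z_0$ near $16$ so that the pin lines cross $J_0=\{z=z_0,\ |\xi-3|<\frac12\}$ at distinct points. Let $\omega$ be the continuous piecewise linear function with knots $-13,-12,13,15,17$ which equals $2$ outside $(-13,17)$ and vanishes on $[-12,13]$ and at $z_0$. Let $\bar\omega$ be the affine function equal to $\omega$ on $[15,17]$.

Take two rational points in each open piece into which the pin lines cut $J_0$. Consider the span of the affine functions and the $|\ell|$ for pin lines $\ell$. A member which vanishes at these points vanishes on $J_0$ and has no kink there, so it is a multiple of $z-z_0$. For small rational $\rho$, the points can be moved slightly to rational zeros of $\bar\omega(z)+g$, which we call \emph{wall points}. Rank does not drop under small perturbations. So only the multiples of $\bar\omega(z)+g$ in this span vanish at all wall points.

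\paragraph{The curve.}
Now fix a switching system, and put $K=200\Delta^2$, $\kappa=1/K$ and $M=100nK$. Let $\beta$ and $\chi$ interpolate linearly the values $(3,0,1,0,3)$ and $(0,0,\frac12,1,1)$ at $s=-2,\ldots,2$. In $\RR\times\RR^n$, with basis $e_0,\ldots,e_n$, consider the polygonal arcs
\[
r\mapsto3M|r|e_0\quad(|r|\le1),\qquad s\mapsto\big(-M\beta(s),\ 2Ke_i+2\chi(s)Ae_i\big)\quad(|s|\le2,\ i\in[n]).
\]
There is one exception: the last vertex of arc $n$ is replaced by the preceding vertex plus $4Ke_1$.

All these vertices and $-2e_0$ can be obtained from $0,e_0,\ldots,e_n$ by $O(n\Delta)$ additions and negations, using repeated doubling for $K$ and $M$. For each addition $x+x'$ take the edges $[x,x']$ and $[0,x+x']$, and for each negation take $[x,-x]$. Join these edges and the arcs into one polygonal curve $\Gamma=(\Gamma_0,\ldots,\Gamma_n)$ from $0$ to $0$, whose vertices are the computed vectors. It has $T=O(n\Delta)$ edges. Parametrize it on $[0,1]$, spending time $1/T$ on each edge and giving the arcs disjoint closed time intervals. Set $\Gamma=0$ outside $[0,1]$.

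Call $(\tau,\tau')$ a \emph{coincidence} if $\tau,\tau'\in[0,1]\cap\frac1{2T}\ZZ$ and $\Gamma(\tau)=\Gamma(\tau')$. We shall use the following property.
\begin{itemize}
\item[($*$)] If $P$ is affine between consecutive multiples of $1/T$, $P(0)=0$, and $P(\tau)=P(\tau')$ for all coincidences, then $P$ is a linear combination of $\Gamma_0,\ldots,\Gamma_n$ on $[0,1]$.
\end{itemize}
Indeed, $P$ defines a function on the vertices. The two edges of an addition have the same midpoint, and the edge of a negation has midpoint $0$. So this function respects every step of the computation.

\paragraph{The spikes.}
Let $(m_1,m_2,m_3)=(3,4,5)$, $(o_1,o_2,o_3)=(0,0,\frac12)$ and $\epsilon=1/(CT)$, with an integer constant $C$ chosen below. For a rational $w\in(0,\epsilon/6)$ put
\[
C_k=[-10,10]\cap\epsilon(m_k\ZZ+o_k),\qquad S_k(\tau)=\sum_{c\in C_k}\Big(1-\frac{|\tau-c|}w\Big)_+,\qquad \Sigma=\sum_{k=1}^3S_k(\pi_k).
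\]
For $\{i,j,k\}=[3]$, an \emph{$(i,j)$-crossing} is a point with $\pi_i\in C_i$ and $\pi_j\in C_j$. At such a point $\pi_k$ lies in $G_k=\epsilon(\ZZ+o_k+\frac12)$, at distance at least $\epsilon/2$ from $C_k$. No three spikes overlap, so $0\le\Sigma\le2$. At a crossing $p$,
\begin{equation}\label{eq:peak}
\Sigma(p)=2,\qquad \Sigma(u)\le2-\frac{\|u-p\|}{2w}\quad\text{for }\|u-p\|\le w/2.
\end{equation}

Let $\cP_0$ consist of
\begin{itemize}
\item[(a)] the crossings in the test discs;
\item[(b)] the wall points;
\item[(c)] the points $(\xi,z)=(\tau,12+\tau')$ for all coincidences $(\tau,\tau')$;
\item[(d)] one point $(\xi,z)=(\tau,18)$ with $\tau\in\frac1T\ZZ$ and $\Gamma(\tau)=-2e_0$.
\end{itemize}
The points in (b)--(d) lie in $(-10,10)^2$, and their coordinates have a common denominator which is a fixed multiple of $T$. Choose $C$ so that they are all $(1,2)$-crossings. Also take $C$ large enough for two further properties. First, every number within $100\epsilon$ of $[-10,10]$ is the $\pi_k$-value of a point whose $1000\epsilon$-neighborhood lies in one disc of $\cD_k$. Second, every test disc contains a ball of radius $1000\epsilon$ on which $|\pi_1|,|\pi_2|,|\pi_3|<10$.

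\paragraph{The function space.}
The \emph{main lines} are the pin lines, the lines $\xi=\tau$ and $z=12+\tau$ for $\tau\in[0,1]\cap\frac1T\ZZ$, the lines $z=-13,-12,15,17$, and the spike lines $\pi_k=c,c\pm w$ for $c\in C_k$. They are distinct and adjustable, and there are $O(n\Delta)$ of them. Let $V$ be spanned by the affine functions and the $|\ell|$ for main lines $\ell$. It contains
\[
h_0=\frac{\Sigma-2+\omega(z)+g+\Gamma_0(\xi)-\Gamma_0(z-12)}M,\qquad h_j=\frac{\Gamma_j(\xi)-\Gamma_j(z-12)}{2K}\quad(j\in[n]).
\]
Near the anchors, $h_0=g/M$ and $h_j=0$. Also $h_0(u_*)=-2/M$ and $h_j(u_*)=0$.

\begin{lemma}\label{lem:kernel}
The functions in $V$ which vanish on $\cA\cup\cP_0$ are exactly the linear combinations of $h_0,\ldots,h_n$.
\end{lemma}
\begin{proof}
By construction, $h_0,\ldots,h_n$ vanish there. Conversely, let $f\in V$ vanish there. Write $f=f_0+\sum_{k=1}^3P_k(\pi_k)$, where $P_k$ collects the spike lines of family $k$. Then $f_0$ is affine on every test disc.

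Let $\{i,j,k\}=[3]$. Translating along a level line of $\pi_k$ so that $\pi_i$ grows by $\epsilon m_im_j$ maps $(i,j)$-crossings to $(i,j)$-crossings, within the ranges of $C_i$ and $C_j$. Compare the values of $f$ at the crossings on one line $\pi_j=\mathrm{const}$ with the values at their translates, inside one disc of $\cD_i$. This shows that $P_i(c+\epsilon m_im_j)-P_i(c)$ does not depend on $c$, as long as both arguments are among ten fixed consecutive points of $C_i$. So the nine increments of $P_i$ along these points have period $m_j$, and likewise period $m_k$. A sequence of length at least $m_j+m_k-1$ with coprime periods $m_j,m_k$ is constant \cite{FineWilf}. Thus $P_i$ is affine on $C_i$. Moving affine functions into $f_0$, we may assume that $P_i=0$ on $C_i$ for every $i$.

Now $f_0=-P_i(\pi_i)$ at the $(j,k)$-crossings in the test discs. Each test disc contains two such crossings with the same $\pi_i$, for each $i$. So $f_0$ is constant on each test disc. Since $m_j$ and $m_k$ are coprime, any two consecutive points of $G_i$ within $10\epsilon$ of $[-10,10]$ are $\pi_i$-values of $(j,k)$-crossings in a common disc. Hence $P_i$ takes one value $-c_i$ at all these points. Every test disc contains crossings of all three kinds, so $c_1=c_2=c_3=c$ and $f_0=c$ on all test discs. Every gap between spikes, including the two unbounded ones, contains two of these points of $G_i$. Therefore $P_i=c(S_i-1)$. After subtracting $cMh_0$, we may assume that $f$ uses no spike lines and vanishes on the test discs.

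In the region $\{15<z<17,\ \xi>1\}$, the only kinks of $f$ are on pin lines. By the choice of the wall points, for some $c'$,
\[
f=c'g+P(\xi)+R(z)\ \text{ everywhere},\qquad P(\xi)+R(z)=c'\omega(z)\ \text{ in that region},
\]
where $P$ and $R$ have knots only at the remaining main lines. The test discs show that $R$ is constant on $[-12,12]$, and we normalize this constant to $0$. There are test discs with $\xi>1$ and with $\xi<0$, namely those of $\cD_1$ meeting $\pi_1=\pm10$. So $P=0$ outside $(0,1)$. The anchors then give $R=0$ outside $(-13,17)$. As $\omega(17)=2$, we get $c'=0$, and so $R=0$ outside $(12,15)$.

The points (c) with $\tau=\tau'$ give $R(12+\tau)=-P(\tau)$ on $[0,1]$. In particular $R(13)=0$, so this identity holds on $\RR$. By the other points (c) and ($*$), $P$ is a combination of $\Gamma_0,\ldots,\Gamma_n$. The point (d) shows that the coefficient of $\Gamma_0$ is zero.
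\end{proof}

\paragraph{The movers.}
Let $B_i\subset Z$ be the rectangle in which $\xi$ ranges over the time interval of arc $i$, and $z-12$ over that of the arc $3M|r|e_0$. It has affine coordinates $(s,r)\in[-2,2]\times[-1,1]$. For points $u_i=(s_i,r_i)\in B_i$, called \emph{movers}, put
\begin{gather*}
G=(h_j(u_i))_{j,i\in[n]}=I+\kappa A\diag(\chi(s_i))+2(s_n-1)_+e_1e_n^T,\\
\mu=G^{-1}(\ones+\kappa t),\qquad E=-\sum_{i=1}^n\mu_ih_0(u_i).
\end{gather*}
Let $G_0$ be $G$ without its middle term. Since $\|G_0^{-1}\|_\infty\le3$ and $\kappa\Delta\le1/200$, we have $\|G^{-1}\|_\infty\le4$ and $\|\mu\|_\infty\le5$. Also $|h_0(u_i)|\le7$. A state $\eta$ is represented by $u_i=(2\eta_i-1,0)$.

\begin{lemma}\label{lem:energy}
If $s_n\le1$, then $E\ge0$ and all $\mu_i\ge0.99$. Moreover:
\begin{enumerate}
\item If the system is solvable, there is a path of the movers from the initial state on which $|E|\le1-\kappa/3$ and which ends with $\mu_1\le-0.9$.
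\item Suppose that $s_n\le0$ and $E\le1+\kappa/4$. Then every $u_i$ is interior to $B_i$. If some $s_j=0$, then all other $s_i$ are nonzero, and bit $j$ is free in the state given by their signs.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s_n\le1$, and write $\chi$ for the vector $(\chi(s_i))_i$. From $\mu-\ones=\kappa(t-A\chi)-\kappa A\diag(\chi)(\mu-\ones)$ we get
\begin{equation}\label{eq:mu}
\|\mu-\ones\|_\infty\le2\kappa\Delta,\qquad \|\mu-\ones-\kappa(t-A\chi)\|_\infty\le2\kappa^2\Delta^2=\kappa/100.
\end{equation}
Furthermore, $-h_0(u_i)-\beta(s_i)-3|r_i|=(2-\Sigma(u_i))/M\in[0,2/M]$. This proves the first claim.

For 1, perform each move of a shortest solution by letting $s_j$ run between $-1$ and $1$. As $A_{jj}=0$, we have $(t-A\chi)_j\le-\frac12$ throughout. So $0\le E\le\mu_j+4n/M\le1-\kappa/3$. At the end, let $s_n$ run from $1$ to $2$. There all $|h_0(u_i)|\le2/M$, so $|E|\le10n/M$. At $s_n=2$, we have $(G_0^{-1}\ones)_1=-1$ and $\|\mu-G_0^{-1}\ones\|_\infty\le15\kappa\Delta<0.1$.

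For 2, \eqref{eq:mu} gives
\[
\sum_i\big(\beta(s_i)+3|r_i|\big)\le\frac{1+\kappa/4}{1-2\kappa\Delta}\le1+3\kappa\Delta.
\]
This excludes the boundary of $B_i$. Let $s_j=0$. For $i\ne j$ we get $\beta(s_i)\le3\kappa\Delta$, so $s_i\neq0$. The bit $\eta_i$ given by its sign satisfies $|\chi(s_i)-\eta_i|\le3\kappa\Delta$. Since $\mu_j\le E\le1+\kappa/4$, we obtain $(t-A\eta)_j\le\frac14+\frac1{100}+3\kappa\Delta^2<\frac12$. This number lies in $\ZZ+\frac12$, so it is negative.
\end{proof}

\paragraph{Counting samples and neurons.}
As long as some measure $\lambda'\notin\RR\lambda$ on $\cA$ annihilates $V$, add to $V$ a function $|\ell|$ with $\ell\in\cE$ and $\lambda'(|\ell|)\neq0$. Lemma \ref{lem:kernel} remains true: applying $\lambda'$ shows that a function vanishing on $\cA$ does not use the new line. At the end, the measures on $\cA$ annihilating $V$ are exactly the multiples of $\lambda$. The added functions and $1,\pi_1,\pi_2$ are linearly independent on $\cA$.

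Fix a large open disc $\Omega$ which contains $\cA$, $u_*$ and $[-20,20]^2$ and meets every line of $\cE$. Let $\ell_1,\ldots,\ell_N$ be the main lines, the added lines, and three fixed linearly independent rational affine functions which are positive on $\Omega$. Normalize them by $\ell_i(u_*)=1$. Then $N=O(n\Delta)$. Since $\sigma(\ell)=\frac{1+\gamma}2\ell+\frac{1-\gamma}2|\ell|$, the coordinates of
\[
\phi=(\sigma(\ell_1),\ldots,\sigma(\ell_N))
\]
form a basis of $V$ on $\Omega$. Write $h_j=\ip{v_j}\phi$ for $0\le j\le n$. The $v_j$ are linearly independent, because $G$ is invertible and only $h_0$ is nonzero at $u_*$. Note that $\phi(u_*)=\ones$.

Fix $a_0\in\cA$. The vectors $\phi(a)$ with $a\in\cA\setminus\{a_0\}$ are linearly independent. By Lemma \ref{lem:kernel}, vectors $\phi(p)$ with $p$ in some set $\cP\subseteq\cP_0$ complete them to a basis of $\{v_0,\ldots,v_n\}^\perp$. Thus
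\[
|\cA|+|\cP|+n=N,
\]
and we index the neurons by the disjoint union of $\cA$, $\cP$ and $[n]$.

\paragraph{Choice of $w$.}
Given the movers, let $f=h_0-\sum_{j\ge1}c_jh_j$ be the combination which vanishes at all of them. Then $c^TG=(h_0(u_i))_i$, so $\|c\|_1\le28n$. Given a rational $\delta\in(0,1)$, define
\begin{align*}
\cY&=\{\ones\}\cup\big\{y\ne0\ \big|\ |\ip{v_0}y|\ge\delta\|v_0\|\|y\|\big\},\\
\cK&=\big\{y\ne0\ \big|\ \|y\|\le MN|\ip{v_0}y|\text{ and }1000n|\ip{v_j}y|\le|\ip{v_0}y|\text{ for }j\in[n]\big\}.
\end{align*}
The values at $u_*$ show that $\ones\in\cK$. The coefficient of a spike line gives $\|v_0\|\ge1/(Mw)$. For $j\ge1$, the norms $\|v_j\|$ and the Lipschitz constants of $h_j$ and of $f-\Sigma/M$ have bounds independent of $w$. Using \eqref{eq:peak}, we can therefore fix $w$ so small that $\cY\subseteq\cK$ and, for all positions of the movers,
\begin{equation}\label{eq:peg}
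f(u)\le-\frac{\|u-p\|}{4Mw},\qquad |h_j(u)|\le\frac{\|u-p\|}{800NMw}\qquad(p\in\cP,\ \|u-p\|\le w/2,\ j\in[n]).
\end{equation}
Near an anchor $a$ we have $f=g/M$. So there is $C'=O(M)$ with
\begin{equation}\label{eq:anchor}
\lambda_af(u)\le-2\|u-a\|/C'\qquad\text{for $u$ near }a.
\end{equation}

\paragraph{The inputs.}
Let $Q$ be a large integer. In the rest of this section, the constants in $O(\cdot)$ may depend on all previous choices, but not on $Q$ or on the positions of the neurons. Choose a rational vector $d$ with $\ip{v_0}d=1$ and $\ip{v_j}d=-1-\kappa t_j$ for $j\in[n]$. Put
\[
q=d-Q\sum_{p\in\cP}\phi(p)+\sum_{a\in\cA}\nu_a\phi(a).
\]
Here the rational numbers $\nu_a=O(Q)$ are chosen so that $q_i=0$ whenever $\ell_i$ is not a main line. This is possible because those coordinates of $\phi$ are linearly independent on $\cA$. For a main line, subtract a multiple of $\ell_i$ from $\ell_i^*$ to get $\ell_i^*(u_*)=0$, and set
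\[
\tilde\ell_i=\ell_i+\frac2{1-\gamma}Q^{-3}q_i\ell_i^*.
\]
Set $\tilde\ell_i=\ell_i$ otherwise. Define the inputs $x_i$ by $\tilde\ell_i(u)=1+\ip{x_i}{u-u_*}$. They are distinct for large $Q$. A neuron with bias $b>0$ and incoming weights $b(u-u_*)$ is said to have \emph{position} $u$. Its column in $F_1$ is $b\tilde\phi(u)$, where $\tilde\phi=(\sigma(\tilde\ell_i))_i$.

Let $\cU$ be the compact set of configurations $\bu=(u_j)_j$ with
\[
\|u_a-a\|\le C'Q^{-3}\quad(a\in\cA),\qquad \|u_p-p\|\le8Mw/Q\quad(p\in\cP),\qquad u_i\in B_i\quad(i\in[n]).
\]
These $N$ regions are disjoint for large $Q$, since $h_i=1$ on $B_i$ and $h_i=0$ on $\cA\cup\cP$. Put
\[
\Pi(\bu)=-Q^3\sum_{a\in\cA}\lambda_af(u_a)-Q\sum_{p\in\cP}f(u_p).
\]
By \eqref{eq:peg} and \eqref{eq:anchor}, $\Pi\ge0$. It vanishes if all $u_a=a$ and $u_p=p$. It is at least $2$ if some $u_a$ or $u_p$ lies on the boundary of its region.

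\begin{lemma}\label{lem:det}
For large $Q$, there is a continuous function $D$ on $\cU$ such that:
\begin{enumerate}
\item The $N$ vectors $\tilde\phi(u_j)$ are linearly independent if and only if $D(\bu)\ne0$.
\item $|D-(1-E-\Pi)|\le\kappa/4$.
\item Suppose that $|D(\bu)|\le2$ and $y=\sum_j\zeta_j\tilde\phi(u_j)\in\cK$. Then $D(\bu)\ne0$, and $\zeta_j\ne0$ for $j\in\cA\cup\cP$. Moreover, $|\zeta_i/\bar\zeta-\mu_i|\le\frac12$ for $i\in[n]$, where $\bar\zeta=\zeta_{a_0}/(Q^3\lambda_{a_0}-\nu_{a_0})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\tilde\phi-\phi=O(Q^{-2})$ on $\Omega$, and $\lambda(\tilde\phi)=Q^{-3}q$ by \eqref{eq:adjust}. At an anchor $a$, the functions $\ell_i$ and $\tilde\ell_i$ either both vanish or have the same nonzero sign. Hence
\[
\tilde\phi(u_a)-\tilde\phi(a)=\phi(u_a)-\phi(a)+O(Q^{-5}).
\]
Put $\alpha_a=Q^3\lambda_a-\nu_a$ for $a\in\cA$, $\alpha_p=Q$ for $p\in\cP$, and $\alpha_i=0$ for $i\in[n]$. By these estimates and the definition of $q$, the vector $\bar d=\sum_j\alpha_j\tilde\phi(u_j)$ satisfies
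\begin{equation}\label{eq:dbar}
\bar d=d+Q^3\sum_a\lambda_a\big(\phi(u_a)-\phi(a)\big)+Q\sum_p\big(\phi(u_p)-\phi(p)\big)+O(1/Q).
\end{equation}
In particular, $\bar d=O(1)$.

Consider the matrix with columns $\phi(a)$ for $a\ne a_0$, $\phi(p)$, $\phi(u_i)$ and $\ones$. Its first $N-n-1$ columns are a fixed basis of $\{v_0,\ldots,v_n\}^\perp$. Pairing the other columns with the $v_j$ gives a block triangular matrix with diagonal blocks $G$ and $-2/M$. So its inverse is $O(1)$. The vector $v_f=v_0-\sum_jc_jv_j$ is orthogonal to all its columns except $\ones$, and $\ip{v_f}\ones=-2/M$.

Replacing the first $N-1$ columns by the $\tilde\phi(u_j)$, $j\ne a_0$, changes this matrix by $O(1/Q)$. So the inverse remains $O(1)$. There is thus a unique $\tilde v$ orthogonal to these $N-1$ vectors with $\ip{\tilde v}\ones=-2/M$. It is continuous in $\bu$ and equals $v_f+O(1/Q)$. Define $D=\ip{\tilde v}{\bar d}$. As $\alpha_{a_0}\ne0$, statement 1 holds. Statement 2 follows from \eqref{eq:dbar} and
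\[
\ip{v_f}d=1+c^T(\ones+\kappa t)=1+c^TG\mu=1-E.
\]

For 3, rescale so that $\ip{v_0}y=1$. Then $y=O(1)$, and
\begin{equation}\label{eq:y}
y=\bar\zeta\,\bar d+\sum_{j\ne a_0}(\zeta_j-\bar\zeta\alpha_j)\tilde\phi(u_j).
\end{equation}
Pairing with $\tilde v$ gives $\bar\zeta D=\ip{\tilde v}y\ge1-\frac{28}{1000}-O(1/Q)\ge\frac12$. So $D\ne0$ and $|\bar\zeta|\ge\frac14$. Dividing \eqref{eq:y} by $\bar\zeta$ and using the bounded inverse, we get $\zeta_j/\bar\zeta-\alpha_j=O(1)$ for all $j$. Since $|\alpha_j|\ge Q$ on $\cA\cup\cP$, these $\zeta_j$ are nonzero. Finally, pairing with $v_k$ for $k\in[n]$ gives
\[
\sum_{i=1}^nG_{ki}\Big(\frac{\zeta_i}{\bar\zeta}-\mu_i\Big)=\frac{\ip{v_k}y}{\bar\zeta}-Q\sum_{p\in\cP}h_k(u_p)+O(1/Q).
\]
By \eqref{eq:peg}, the right side has absolute value at most $\frac4{1000}+\frac1{100}+O(1/Q)\le\frac18$. It remains to use $\|G^{-1}\|_\infty\le4$.
\end{proof}

\section{Hardness at Width $N$ for Two-layer Networks}
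We can now state the main result. It shows that the inputs alone encode the switching system, for all labels outside a thin wedge around one hyperplane.

\begin{theorem}\label{thm:main}
Given a switching system and a rational $\delta\in(0,1)$, one can compute a number $N$ with $n\le N=O(n\Delta)$, distinct inputs $x_1,\ldots,x_N\in\QQ^2$, a rational first layer of width $\boxed{N}$ with invertible $F_1$, and a nonzero $v_0\in\QQ^N$. The time is polynomial in $n$, $\Delta$ and the bit length of $\delta$, and the following holds.

Let $\cY$ consist of $\ones$ and all $y\ne0$ with $|\ip{v_0}y|\ge\delta\|v_0\|\|y\|$, and let $Y\in\cY$. Let $\theta$ be the global minimum with the computed first layer. Let $\theta'$ be obtained from $\theta$ by any non-identity permutation of the neurons. If $Y=\ones$, then $\theta'$ may also be the trivial minimum.
\begin{enumerate}
\item If the system is solvable, then $\theta$ and $\theta'$ are connected in $L_0$.
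\item If $\theta$ and $\theta'$ are joined by a path whose output stays in $\cY$, then the system is solvable. If this path consists of $k$ line segments, then $nk$ moves suffice.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the inputs of Section 3. Give all neurons bias $1$, put $u_a=a$ and $u_p=p$, and let the movers represent the initial state. There $\Pi=0$ and $|E|\le10n/M$. So $D>0$ and $F_1$ is invertible.

The construction uses rational linear algebra on a polynomial number of points and lines. The conditions on $w$ are upper bounds of polynomial bit length. Each constant in the estimates involving $Q$ is bounded by a fixed polynomial in $N$, $M$, $1/w$, and the norms of rational matrices and vectors of polynomial bit length, including inverses. The same applies to the reciprocals of the nonzero distances which the perturbation must respect. So $Q$ can be taken with polynomial bit length too.

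For 1, move the movers along the path of Lemma \ref{lem:energy}, keeping the other positions and all biases fixed. By Lemma \ref{lem:det}, $0<D\le2$ on this path. So $W_2=F_1^{-1}Y$ defines a path in $L_0$. In the notation of that lemma, $\zeta_1/\bar\zeta$ is continuous along it, starts positive and ends negative. Hence the outgoing weight of mover $1$ vanishes at some time, and Lemma \ref{lem:idle} applies.

For 2, let $\cC$ be the open set of parameters at which all biases are positive, the configuration $\bu$ of positions is interior to $\cU$, $D(\bu)>0$ and $s_n<0$. It contains $\theta$. It does not contain $\theta'$, because the $N$ regions are disjoint. Let $\tau_0$ be the first time at which the path lies outside $\cC$, and let $\bu\in\cU$ be a limit point of the configurations as time increases to $\tau_0$. At $\bu$ we have $s_n\le0$ and $D\ge0$. Since $E,\Pi\ge0$, also $D\le2$.

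At time $\tau_0$, neuron $j$ has a bias $b_j\ge0$ and incoming weights $b_j(u_j-u_*)$. So the output is $\sum_j\zeta_j\tilde\phi(u_j)$ with $\zeta_j=b_j(W_2)_j$, and it lies in $\cK$. By Lemma \ref{lem:det} and $\mu_i\ge0.99$, we have $D(\bu)>0$ and all $\zeta_j\ne0$. Hence all biases are positive, and $\bu$ is the configuration at time $\tau_0$. On the whole interval $[0,\tau_0]$, the inequality $D>0$ gives
\[
E+\Pi\le1+\kappa/4.
\]
By Lemma \ref{lem:energy} and the boundary values of $\Pi$, the configuration $\bu$ is interior to $\cU$. The only remaining way to leave $\cC$ is that $s_n=0$ at time $\tau_0$.

By Lemma \ref{lem:energy}, the compact zero sets of $s_1,\ldots,s_n$ in $[0,\tau_0]$ are disjoint, and bit $j$ is free whenever $s_j=0$. The zeros thus fall into finitely many consecutive blocks, each belonging to one index. Across each block before the last, the state is either unchanged or changed by one move. At the last block, bit $n$ is free. So the system is solvable. Finally, $s_j$ has the sign of $b_js_j$, which is a linear function of the parameters. Along $k$ segments it changes sign at most $k$ times. So at most $(n-1)k+1\le nk$ moves are used.
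\end{proof}

\begin{theorem}\label{thm:pspace}
Consider networks with $N$ hidden neurons and one output, trained on $N$ distinct rational inputs in the plane. Let a rational global minimum $\theta$ be given, and let $\theta'$ be obtained by exchanging its first two neurons.
\begin{enumerate}
\item For $Y=\ones$, it is PSPACE-complete to decide whether $\theta$ is connected in $L_0$ to $\theta'$. The same holds with the trivial minimum in place of $\theta'$.
\item Fix a rational $\delta\in(0,1)$, and let $Y$ be part of the input. It is PSPACE-hard to distinguish instances where $\theta$ and $\theta'$ are connected in $L_0$ from instances where they are not connected in $L_{(1-\delta)\|Y\|^2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
With the entries of $F_1$ as additional variables, $L_0$ is homeomorphic to a set defined by a quantifier-free formula of polynomial size and degree two. So membership follows from Theorem \ref{thm:canny}. Hardness in 1 follows from Lemma \ref{lem:switch} and Theorem \ref{thm:main}. For 2, take $Y=v_0$. An output $y$ with $\|y-Y\|^2\le(1-\delta)\|Y\|^2$ is nonzero and satisfies
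\[
2\ip Yy\ge\|y\|^2+\delta\|Y\|^2\ge2\delta\|Y\|\|y\|.
\]
So $y\in\cY$, and Theorem \ref{thm:main} applies again.
\end{proof}

The gap in 2 cannot be widened to $\delta=0$. Any two global minima are joined in $L_{\|Y\|^2}$ by three segments: shrink $W_2$ to zero, change the first layer, and move $W_2$ to its target. Note also that the trivial minimum is connected to all its permuted copies. So by 1, connectivity remains PSPACE-hard when permuted networks are identified.

\section{Necessity of Exponentially Many Segments at Width $N$}
The last result needs no assumption from complexity theory.

\begin{theorem}
There is a constant $c>0$ such that, for every $\delta\in(0,1)$ and infinitely many $N$, there are $N$ distinct inputs in the plane with scalar labels $Y$, and two global minima of the width-$N$ network, with the following properties. The minima differ by an exchange of two neurons and are connected in $L_0$. Every polygonal path between them in $L_{(1-\delta)\|Y\|^2}$ has at least $2^{cN}$ segments.
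\end{theorem}
\begin{proof}
By decreasing $\delta$, we may assume that it is rational. Apply Theorem \ref{thm:main} with $Y=v_0$ to the second family in Lemma \ref{lem:switch}. Then $n\le N=O(n)$, with a constant independent of $\delta$. The system is solvable, so the two minima are connected in $L_0$. As in the previous proof, all outputs on $L_{(1-\delta)\|Y\|^2}$ lie in $\cY$. A path with $k$ segments in this set therefore satisfies $nk\ge2^{n/2-1}$.
\end{proof}

After one idle neuron is added, the same two minima are joined at zero loss by a bounded number of segments, as in the proof of Lemma \ref{lem:idle}.

\end{document}
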